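# Value Iteration with Look-Up Tables: Loss Linear in the Horizon at Optimal Simulation Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted Markov decision problems whose states are partitioned into $m$ cells, with the optimal cost-to-go varying by at most $\epsilon$ within a cell. With $\beta$ the discount factor and $H=1/(1-\beta)$, Tsitsiklis and Van Roy bounded the performance loss of feature-based value iteration by $2\beta H^2\epsilon$. We give an algorithm with loss at most $\beta H\epsilon+\delta$ that, for a fixed number of actions, uses
$$\tilde O\big(mH^{11/3}/\delta^2+mH^5\epsilon/\delta^3+H^4/\delta^2\big)$$
simulated transitions, whatever the number of states. For $H\epsilon\le\delta$, we prove that all three terms are necessary for every algorithm, up to logarithms. For deterministic problems, we also construct one stationary policy with loss at most $2\beta H\epsilon+\delta$ from all states at once. Its decisions take quasi-polynomial work, again independent of the number of states.

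**Keywords:** Dynamic programming, features, lower bounds, real-time dynamic programming, sample complexity, state aggregation.

## 1. Introduction

When a control problem has too many states for dynamic programming, a simple remedy is to group states with similar features into cells and keep one value per cell. Two questions follow: how well can one control the system with such a table, and how much work does this take?

Theorem 1 of Tsitsiklis and Van Roy (1996) gives a classical answer. If the optimal cost-to-go varies by at most $\epsilon$ in each cell, their form of value iteration converges to a table with error at most $H\epsilon$, whose greedy policy loses at most $2\beta H^2\epsilon$. Both bounds are tight for their algorithm. The theorem gives no rate.

Later work reduced the loss to order $H\epsilon$. Van Roy (2006) did so for a special fixed point, Petrik and Subramanian (2014) by optimizing over all states of a cell, and Efroni, Ghavamzadeh and Mannor (2020) by exact updates along trajectories. To our knowledge, the amount of simulation that such a loss requires has not been determined, even for $\epsilon=0$. One might expect it to be that of an ordinary problem with $m$ states, which is of order $mH^3/\delta^2$.

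We determine this amount up to logarithmic factors, for any fixed number of actions that is at least four. It is strictly larger than the natural guess: even with perfect features, the exponent of the horizon is $11/3$. The lower bound applies to all controllers, including those with unlimited memory that simulate while they act.

The original guarantee has one further strength. It holds for a single stationary policy at all states, although the algorithm need only examine a few of them. For deterministic problems, we keep this property and still remove a factor of $H$.

The paper is arranged as follows. Section 2 fixes notation, and Section 3 describes look-up tables and our measure of work. Section 4 presents the algorithm and the main theorem. Section 5 treats stationary policies for deterministic problems. Appendix A quotes two results on sampling, and Appendices B–D contain the proofs.

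## 2. Markov Decision Problems

The state space is $S=\{1,\dots,n\}$. At state $i$ there is a set $U(i)$ of at most $A$ actions. Action $u$ leads to state $i'$ with probability $p_{ii'}(u)$ and has expected cost $c_{iu}$, normalized to lie in $[0,1]$. The discount factor is $\beta\in(0,1)$, and $H=1/(1-\beta)$.

The optimal cost-to-go $V^*\in[0,H]^n$ is the fixed point of
$$T_i(V)=\min_{u\in U(i)}\Big(c_{iu}+\beta\sum_{i'}p_{ii'}(u)V_{i'}\Big).$$
The operator $T$ is monotone, and $T(V+a)=T(V)+\beta a$ for constants $a$. A policy attaining the minimum is *greedy* for $V$ and is denoted $\pi_V$. We write $V^\pi$ for the cost-to-go of a policy $\pi$.

## 3. Look-Up Tables and Simulation

Features partition $S$ into cells $S_1,\dots,S_m$. A table $W\in\Re^m$ represents the vector with $\tilde V_i(W)=W_j$ for $i\in S_j$. The quality of the features is measured by
$$\|e\|_\infty=\max_j\ \max_{i,i'\in S_j}|V_i^*-V_{i'}^*|.$$
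States in one cell may have unrelated actions, costs and transitions. We assume that the cell of any state can be read off, and that one arbitrary representative $i_j\in S_j$ is given for each $j$.

A *call* to the simulator at $(i,u)$ returns $c_{iu}$ and an independent successor. A *controller* is any randomized procedure that chooses actions and may make calls before and between its decisions. The initial state has a distribution $\nu$, from which the controller can sample. We judge a controller by two numbers.

- Its **loss** is its expected discounted cost minus $\sum_i\nu_iV_i^*$.
- Its **effort** is $E\sum_{t\ge0}\beta^tN_t$, where $N_t$ counts the calls made after decision $t-1$ and before decision $t$. All preparation belongs to $N_0$ and so counts in full.

## 4. Value Iteration with Lower Confidence Bounds

### 4.1. Algorithmic Model

The algorithm has two versions. The *adaptive* version keeps updating its table while it controls the system. The *frozen* version ends with a fixed table and a stationary randomized policy. Put $\chi=1$ for the first and $\chi=H$ for the second. Given $\delta\in(0,1)$ and $\epsilon\in[0,H]$, define
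$$\Delta=\frac{\delta}{(\chi H)^{1/3}},\qquad K=\Big\lceil \frac{8\chi m(H\epsilon+\Delta)}{\delta}\Big\rceil,\qquad \rho=\frac{\delta}{192\,mAKH^3},$$
$$\Lambda=\ln(2/\rho),\qquad s=\lceil1024H^3\Lambda/\delta^2\rceil .$$

**Initialization.** The representatives define a reduced problem with $m$ states, whose optimal cost-to-go $W^\circ$ solves $W_j^\circ=T_{i_j}(\tilde V(W^\circ))$. Estimate $W^\circ$ to within $\Delta$, with failure probability $\rho$, using Theorem 3 of Appendix A. Subtract $\Delta$ from every entry and clip to $[0,H]$. This is the initial table.

**A step at state $i\in S_j$.** For each action $u$, draw $s$ successors. Let $\hat\mu_u$ and $\hat\sigma_u^2$ be the mean and the unbiased sample variance of their table values. Set
$$B_u=\hat\sigma_u\sqrt{2\Lambda/s}+5H\Lambda/s,\qquad L_u=c_{iu}+\beta[\hat\mu_u-B_u]_+ .$$
Take an action attaining $L=\min_uL_u$, and propose the update
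$$W_j\leftarrow\max\{W_j,L\}.\tag{1}$$

**An episode.** Draw a state from $\nu$ and take steps. After each step, stop with probability $1-\beta$, and otherwise move to a freshly drawn successor. The adaptive version applies every proposed update at once. The frozen version applies only the last update of the episode.

**The controller.** Initialize, and run a number of episodes drawn uniformly from $\{0,\dots,K-1\}$. Then control the real system by taking steps indefinitely. In this last phase the adaptive version applies all updates and the frozen version applies none.

### 4.2. Performance Theorem

**THEOREM 1** *Let $\delta\in(0,1)$ and $\|e\|_\infty\le\epsilon\le H$.*

*(a) With probability at least $1-\delta$, every table formed during preparation satisfies*
$$\|\tilde V(W)-V^*\|_\infty\le\frac{\|e\|_\infty}{1-\beta}+2\Delta .$$

*(b) The loss of either version is at most*
$$\frac{\beta\|e\|_\infty}{1-\beta}+\delta .$$

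*(c) The effort of the adaptive version is*
$$O\Big(A\Big[\frac{mH^{11/3}}{\delta^2}+\frac{mH^5\epsilon}{\delta^3}+\frac{H^4}{\delta^2}\Big]\ln\frac{2mAH}{\delta}\Big).$$
*For the frozen version, the bracket is replaced by $mH^{13/3}/\delta^2+mH^6\epsilon/\delta^3$.*

*(d) There are absolute constants $c,H_0>0$ with the following property. Let $H\ge H_0$, $m\ge3$, $H\epsilon\le\delta$ and $\ln(m/\delta)\le\sqrt H$. Suppose that a controller has loss at most $\delta$ and effort at most $N$ on every problem with four actions, at most $m$ cells and $\|e\|_\infty\le\epsilon$. Then*
$$N\ge c\Big[\frac{mH^{11/3}}{\delta^2}+\frac{mH^5\epsilon}{\delta^3\ln(mH/\delta)}+\frac{H^4}{\delta^2}\Big].$$
*This holds even if the controller knows the partition and the costs and may call the simulator at any state.*

Parts (a)–(c) are proved in Appendix B, and part (d) in Appendix C.

### 4.3. The Quality of Approximations

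The approximation term in (b) is smaller than that of Tsitsiklis and Van Roy by a factor of $2H$. The bound is an average over $\nu$. By preparing after the initial state is seen, one obtains it for every initial state, but the table then depends on that state.

The number $\epsilon$ is needed only to choose $K$. If it is unknown, inequality (B.6) shows that $K=\lceil8\chi m\rceil$ gives loss at most $2H\|e\|_\infty+\delta$.

With polynomial effort, the term $H\epsilon$ cannot be improved by more than a logarithm. This follows from the hidden-leaf argument of Kearns, Mansour and Ng (2002). Use one cell, whose states are the binary words of length less than $k$, and let each action append a bit. Completing a word returns the system to the empty word and costs $\epsilon\le1$, except that one secret word is free. Then $0\le V^*\le\epsilon$, and $V^*=0$ at the start.

Let $t_0=\lfloor H/2\rfloor$ and $2^k\ge4(8N+t_0)$. A controller with effort $N$ makes more than $8N$ calls in the first $t_0$ steps with probability at most $1/4$. Its first $8N+t_0$ calls and moves find a uniformly random secret with probability at most $1/4$. Since $\beta^{t_0}\ge1/2$, its loss for some secret is at least $\epsilon\lfloor t_0/k\rfloor/4$.

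### 4.4. Role of the Two Sources of Samples

Samples taken at representatives give a table of accuracy $\Delta$ at a cost of about $mH^3/\Delta^2$. If they are the only source, the usual bound for greedy policies calls for $\Delta\approx\delta/H$, at a cost of $mH^5/\delta^2$.

Samples taken along trajectories repair the entries that matter. When $\epsilon=0$, the entries can rise by about $m\Delta$ in total. An episode that loses $\delta$ raises them by about $\delta$ and costs about $H^4/\delta^2$. The combined cost is therefore about
$$\frac{mH^3}{\Delta^2}+\frac{m\Delta}{\delta}\cdot\frac{H^4}{\delta^2},$$
which is smallest near $\Delta=\delta H^{-1/3}$. The proof of (d) constructs problems in which these are the only two ways to learn the value of a cell.

### 4.5. Related Work

The reduced problem and its error bound go back to Whitt (1978). Li and Bertsekas (2025) extend the error bound to soft aggregation. Van Roy (2006) obtains a loss of order $H\epsilon$ by weighting states with an invariant distribution. Maximizing over the states of a cell, as our analysis does, is the robust aggregation of Petrik and Subramanian (2014).

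The closest work is that of Efroni, Ghavamzadeh and Mannor (2020), who combine real-time dynamic programming (Barto, Bradtke and Singh, 1995) with the same assumption on $V^*$. They treat finite horizons with exact lookahead and leave sampled updates for future work. The monotone update (1), the charging of loss to changes in the table, and the benefit of a good initial table all appear there. Optimism with variance-dependent confidence bounds follows Azar, Osband and Munos (2017). What is new here is the rate obtained by balancing the two sources of samples, and the proof that it is optimal.

Dong, Van Roy and Zhou (2019) aggregate state-action pairs with similar optimal action values, which is a stronger assumption. Weisz et al. (2021) allow general linear features for $V^*$, at a cost exponential in the number of actions.

## 5. One Stationary Policy for All States

In this section transitions are deterministic. This class contains the example with which Tsitsiklis and Van Roy showed their bound to be tight.

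### 5.1. Algorithmic Model

For a path $p$, let $|p|$ be its length and $c(p)$ its discounted cost. To *prune* a set of paths is to keep, for each cell, only the cheapest path ending there, with ties broken lexicographically.

Let $\mathcal P_0(i)$ be the pruned set of one-step paths from $i$. Let $\mathcal P_{r+1}(i)$ be the pruned set of concatenations $pp'$, where $p\in\mathcal P_r(i)$, $p$ ends at $i'$, and $p'\in\mathcal P_r(i')$. Thus $\mathcal P_r(i)$ holds at most $m$ paths of length $2^r$. We say that they have *level* $r$.

Let $D$ be the least nonnegative integer with $2^D\ge H\ln(H/\delta)$. A *chain* from $i$ is a possibly empty concatenation of such paths that starts at $i$ and has strictly increasing levels, all at most $D$. Define
$$J_i=\min\{c(p)+\beta^{|p|}H:\ p\text{ is a chain from }i\}.$$

### 5.2. Performance Theorem

**THEOREM 2** *Let transitions be deterministic and $\delta\in(0,1)$.*

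*(a) $V^*\le V^{\pi_J}\le J$.*

*(b)*
$$\|V^{\pi_J}-V^*\|_\infty\le\|J-V^*\|_\infty\le\frac{2\beta\|e\|_\infty}{1-\beta}+\delta .$$

*(c) The action $\pi_J(i)$ can be computed from $i$ alone with at most $3A^2(m+1)^{2D}$ calls.*

The proof is in Appendix D. The exponent $D$ is logarithmic in $H$. In contrast, the standard bound for exhaustive lookahead from the table of Tsitsiklis and Van Roy gives this loss only at a cost exponential in $H$.

### 5.3. Related Work

The doubling recursion is modeled on Savitch (1970). The inequality $T(J)\le J$ used in the proof is the sequential improvement property of rollout algorithms (Bertsekas, Tsitsiklis and Wu, 1997). Ordinary pruned search need not have this property, because a search restarted at the next state may discard the remainder of the path just chosen. Chains ensure that this remainder is always considered again.

## 6. Conclusion

A look-up table supports a loss linear in the horizon, and we have found the simulation effort that this requires. Three questions remain open. We have not determined the optimal dependence on the number of actions. We do not know whether the extra effort of the frozen version is necessary. Finally, Theorem 2 is proved only for deterministic problems.

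## Appendix A. Two Results on Sampling

**THEOREM 3** (Azar, Munos and Kappen, 2013, Theorem 1) *Consider a problem with $m$ states, at most $A$ actions and costs in $[0,1]$, and let $\Delta,\rho\in(0,1)$. Then $O(mAH^3\Delta^{-2}\ln(2mA/\rho))$ calls suffice to estimate its optimal cost-to-go within $\Delta$ in the maximum norm, with probability at least $1-\rho$.*

**THEOREM 4** (Maurer and Pontil, 2009, Theorems 4 and 10) *Take $s\ge2$ independent samples of a variable in $[0,H]$ with mean $\mu$ and variance $\sigma^2$. Let $\hat\mu$ and $\hat\sigma^2$ be their mean and unbiased sample variance, and let $\Lambda=\ln(2/\rho)$. With probability at least $1-3\rho$,*
$$|\hat\mu-\mu|\le\hat\sigma\sqrt{\frac{2\Lambda}{s}}+\frac{7H\Lambda}{3(s-1)},\qquad \hat\sigma\le\sigma+H\sqrt{\frac{2\Lambda}{s-1}}.$$

## Appendix B. Proof of Theorem 1(a)–(c)

Write $e=\|e\|_\infty$. Discounted cost equals expected total cost up to an independent geometric stopping time. The controller's expected cost is therefore the average of the expected total costs of $K$ consecutive episodes, and we analyze these $K$ episodes. All tables lie in $[0,H]^m$, because $0\le L\le1+\beta H=H$.

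**(a)** Let $\bar W$ solve $\bar W_j=\max_{i\in S_j}T_i(\tilde V(\bar W))$. Both $\bar W$ and $W^\circ$ are fixed points of monotone contractions, and comparing the two maps gives $W^\circ\le\bar W$.

Put $X_j=\min_{i\in S_j}V_i^*+He$. Then $\tilde V(X)\le V^*+He$, so for $i\in S_j$,
$$T_i(\tilde V(X))\le V_i^*+\beta He\le X_j .$$
Hence $\bar W\le X$. Symmetrically, $W_j^\circ\ge\max_{i\in S_j}V_i^*-He$. Thus
$$V^*-He\le\tilde V(W^\circ)\le\tilde V(\bar W)\le V^*+He.\tag{B.1}$$

At a step, let $\mu_u$ and $\sigma_u^2$ be the true mean and variance of the successor's table value under action $u$. Call the step *good* if, for all $u$,
$$|\hat\mu_u-\mu_u|\le B_u\le\sigma_u\sqrt{2\Lambda/s}+8H\Lambda/s .$$
By Theorem 4, a step is bad with conditional probability at most $3A\rho$. Let $G$ be the event that initialization succeeds and all steps are good. The expected number of steps is $KH$, so
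$$\Pr(G^c)\le4AKH\rho=\delta/(48mH^2).$$

At a good step, $L\le T_i(\tilde V(W))$, so update (1) preserves $W\le\bar W$. On $G$ we therefore have $W^\circ-2\Delta\le W\le\bar W$ throughout. Together with (B.1), this proves (a).

**(b)** Fix an episode. At step $t$, let $x_t$ be the table value of the current state before the update. Let $c_t,\mu_t,\sigma_t,L_t$ refer to the chosen action. Set $x_{t+1}=0$ if the episode stops after step $t$. Define
$$I_t=[L_t-x_t]_+,\qquad b_t=[c_t+\beta\mu_t-L_t]_+,$$
and put $\mathcal I=E\sum_tI_t$ and $\mathcal B=E\sum_tb_t$. Both are finite. By definition,
$$c_t+\beta\mu_t\le L_t+b_t\le x_t+I_t+b_t.\tag{B.2}$$

Let $E_t$ condition on everything up to the choice of action at step $t$. An update lowers no entry and raises none by more than $I_t$. In both versions, therefore,
$$E_tx_{t+1}\le\beta\mu_t+I_t,\qquad E_tx_{t+1}^2\ge\beta(\mu_t^2+\sigma_t^2).\tag{B.3}$$

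*The cost.* By (B.2) and (B.3), $c_0\le L_0-E_0x_1+I_0+b_0$, and $c_t\le x_t-E_tx_{t+1}+2I_t+b_t$ for $t\ge1$. Summing,
$$E\sum_tc_t\le EL_0+2\mathcal I+\mathcal B.\tag{B.4}$$

*The variance.* By (B.2), $x_t-\beta\mu_t+I_t+b_t\ge0$. Hence
$$x_t^2-(\beta\mu_t)^2\le2H(x_t-\beta\mu_t+I_t+b_t)\le2H(x_t-E_tx_{t+1}+2I_t+b_t).$$
By (B.3), $\beta\sigma_t^2\le(E_tx_{t+1}^2-x_t^2)+x_t^2-(\beta\mu_t)^2$. Summing again,
$$E\sum_t\beta\sigma_t^2\le2H(H+2\mathcal I+\mathcal B).\tag{B.5}$$

*The confidence widths.* Let $\kappa=\delta/(32H^2)$. At a good step,
$$b_t\le2\beta\big(\sigma_t\sqrt{2\Lambda/s}+8H\Lambda/s\big)\le\kappa\beta\sigma_t^2+\frac{2\Lambda}{\kappa s}+\frac{16H\Lambda}{s}.$$
At any step, $b_t\le H$. An episode has $H$ steps on average, so (B.5) gives
$$\mathcal B\le2\kappa H(H+2\mathcal I+\mathcal B)+\frac{2H\Lambda}{\kappa s}+\frac{16H^2\Lambda}{s}+3A\rho H^2\le\frac{2\mathcal I+\mathcal B}{16}+\frac{5\delta}{32}.$$
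Thus $\mathcal B\le\mathcal I+\delta/6$. By (B.4), the episode has expected cost at most $EL_0+3\mathcal I+\delta/6$.

*Averaging over episodes.* On $G$, an episode starting at $i$ has $L_0\le T_i(\tilde V(\bar W))\le V_i^*+\beta He$.

In one episode, the expected rise of $\sum_jW_j$ is $\mathcal I/\chi$. For the frozen version, this holds because each step is the last with probability $1/H$, independently of $I_t$. The total rise over all episodes is at most $2m(He+\Delta)$ on $G$, and at most $mH$ always.

The event $G^c$ therefore adds at most $(H+3\chi mH/K)\Pr(G^c)\le\delta/12$ to the average cost, and
$$\text{loss}\le\beta He+\frac{6\chi m(He+\Delta)}{K}+\frac\delta4.\tag{B.6}$$
This holds for any $K\ge1$. Our choice of $K$ gives (b).

**(c)** Initialization uses $O(mAH^3\Lambda/\Delta^2)$ calls. The episodes and the control phase together have effort $O(KHAs)$. Substituting $\Delta$, $K$ and $s$ gives
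$$O\big(A\Lambda\big[m\chi^{2/3}H^{11/3}/\delta^2+\chi mH^5\epsilon/\delta^3+H^4/\delta^2\big]\big),$$
and $\Lambda=O(\ln(2mAH/\delta))$. □

## Appendix C. Proof of Theorem 1(d)

We hide one slightly better cell among many. To test a cell, a controller must either estimate a transition probability very accurately or find its way through a long corridor of noisy choices. Throughout, $H_0$ is taken sufficiently large.

### C.1. The Problems

We will describe a deterministic *skeleton* with discount factor $\gamma=\beta^2$ and costs $\xi\in[-1/4,1/4]$. The actual problem adds two absorbing states with one-stage costs $0$ and $1$. All other actual costs are zero. An action follows the skeleton with probability $\beta$. Otherwise the system is absorbed, in the costly state with conditional probability $1/2+\xi$.

If $v$ is the optimal cost-to-go of the skeleton, Bellman's equation gives
$$V^*=\frac{\beta}{2(1-\gamma)}+\beta v$$
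on skeleton states. Two transition laws with the same skeleton successor and costs $\xi,\xi'$ have Kullback–Leibler divergence at most
$$6(\xi-\xi')^2/H.\tag{C.1}$$
This follows from the bound $(p-q)^2/(q(1-q))$ on the divergence of Bernoulli laws.

**Parameters.** Suppose first that $m\ge65$. Let $M=2^d$ be the largest power of two with $2M+1\le m$, so that $M\ge\max(32,m/4)$. Put
$$\eta=\frac{2048\delta}{H},\qquad k=\Big\lceil\log_2\frac{10mH^4}{\delta^2}\Big\rceil,\qquad \ell^*=\frac{H^2\epsilon}{8192k\delta}.$$

There are two types of problem. In type I, $\ell=\lceil H^{2/3}\rceil$. Type II is used only if $\ell^*\ge2H^{2/3}$, and then $\ell$ is the largest multiple of $k$ not exceeding $\ell^*$. Let $g=\eta\ell/2$. The hypotheses of (d) give
$$\max(d,k)\le H^{2/3}\le\ell\le H/8,\qquad g,\eta\le1/8,\qquad mH^4/\delta^2\le e^{\ell/16}.$$
In particular, $\gamma^d\ge1/2$ and $\gamma^k\ge1/2$.

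**Transitions.** An action is a pair of bits. The system starts at the root of a binary tree of depth $d$, in which the first bit selects a child and $\xi=0$. The $M$ leaves are the entrances of $M$ *corridors*. A state of a corridor records all actions taken since its entrance.

Corridor $j$ has a hidden word $z^j\in\{0,1\}^\ell$. The $t$th action in it is *wrong* if its first bit differs from $z_t^j$. The $\ell$th action completes a *pass*. If at most $\ell/4$ actions of the pass were wrong, this last transition is an *exit* and leads to the root. Otherwise it leads back to the entrance of the same corridor.

Each corridor is one cell, and every other state is its own cell. This makes $2M+1$ cells.

**Costs.** One corridor is *special*, and the others are *ordinary*. There is also a hidden word $y\in\{0,1\}^k$. The $t$th transition of a pass is a *key* if $k$ divides $t$ and the last $k$ second bits spell $y$. The costs are:

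| Corridor | $\xi$ |
|---|---|
| ordinary | $(1-\gamma)g+\eta\,1_{\rm wrong}+\gamma g\,1_{\rm exit}$ |
| special, type I | $\eta\,1_{\rm wrong}$ |
| special, type II | $(1-\gamma)g+\eta\,1_{\rm wrong}-g(1-\gamma^k)\gamma^{1-k}\,1_{\rm key}$ |

**Values.** Substitution in Bellman's equation verifies the following.

- In an ordinary corridor, $v=g$.
- At tree nodes above the special corridor, $v=0$. At other nodes of height $h$, $v=\gamma^hg$.
- In a special corridor of type I, $v=0$.
- In a special corridor of type II, let $r$ be the number of actions taken in the pass, modulo $k$. If the last $r$ second bits form a prefix of $y$, then $v=g(1-\gamma^{-r})$. Otherwise $v=g(1-\gamma^{k-r})$.

Thus $\|e\|_\infty=0$ in type I. In type II, $\|e\|_\infty\le g(\gamma^{-k}-\gamma^k)\le8gk/H\le\epsilon$. All these problems are therefore admissible.

The *gap* of a skeleton transition from $i$ to $i'$ is $\xi+\gamma v_{i'}-v_i\ge0$. A wrong action in an ordinary corridor has gap $\eta$. Leaving the tree path to the special corridor has gap at least $\gamma^dg\ge\eta\ell/4$.

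Consequently, *every pass through an ordinary corridor accounts for gaps totalling at least $\eta\ell/4$*. A pass without an exit is charged for its wrong actions. A pass with an exit is charged for the descent that began that stay in the corridor. No gap is charged twice.

### C.2. A Finite Experiment

Let $t_0=\lfloor H/2\rfloor$, so that $\beta^{t_0}\ge1/2$. Run the controller for $t_0$ decisions, conditioned on the real system not being absorbed. This event has probability at least $1/2$, whatever the controller does.

The loss is the expected sum of $\beta^{t+1}$ times the gap at time $t$, over the times before absorption. Hence
$$\text{loss}\ge\tfrac14E[\text{total gap in the experiment}].\tag{C.2}$$
Likewise, the experiment makes at most $4N$ calls on average. Abort it if it attempts more than $40N$. On an admissible problem, this happens with probability at most $0.1$.

Call each simulator call or real move a *probe*. We record for every probe both the skeleton successor and a sampled transition, which includes all that the controller sees. There are at most $n_0=40N+t_0$ probes.

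Draw all hidden words independently and uniformly. Let $P_j$ be the law of the experiment when corridor $j$ is special. Let $P_0$ be its law when all corridors are ordinary; this reference problem need not be admissible. Suppose, for a contradiction, that
$$n_0\le\frac{M}{3}\cdot\frac{10^{-4}\ell H}{\eta^2}.\tag{C.3}$$
Then $n_0\le mH^4/\delta^2\le e^{\ell/16}$.

Unless aborted, the experiment completes at least $R=\lfloor t_0/(2\ell)\rfloor\ge H/(16\ell)$ passes. Let $C_j$ be the event that it is not aborted and more than half of the first $R$ passes are in corridor $j$. These events are disjoint. Let $n_j$ count the probes in corridor $j$. By Markov's inequality, some $j$ satisfies
$$P_0(C_j)\le3/M\le0.1,\qquad E_0n_j\le3n_0/M\le10^{-4}\ell H/\eta^2.\tag{C.4}$$
Fix this $j$.

### C.3. The Special Corridor Is Not Found

Let $F$ be the event that some probe is an exit of corridor $j$. Let $Q$ be obtained from $P_0$ by making that corridor blank: all its costs are $(1-\gamma)g$, and every pass returns to its entrance. Under $Q$, we still define $F$ by closeness to $z^j$. The probes are then independent of $z^j$, so Hoeffding's inequality gives
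$$Q(F)\le n_0e^{-\ell/8}\le e^{-\ell/16}.$$

Consider the hidden words together with the record of the experiment, stopped when an exit of corridor $j$ is first probed and before the answer is seen. This determines whether $F$ occurs. By the chain rule and (C.1), the divergence of its law under $P_0$ from its law under $Q$ is at most $6\eta^2E_0n_j/H$. By data processing, the same divergence is at least $P_0(F)\ln(1/Q(F))-\ln2$. Therefore
$$P_0(F)\le\frac{16}{\ell}\big(6\cdot10^{-4}\ell+\ln2\big)\le0.1.\tag{C.5}$$

Let $F'$ be the event that some probe is a key of corridor $j$. Under $P_0$ the probes are independent of $y$, so $P_0(F')\le n_02^{-k}\le0.1$.

Now stop the record just before the answer to the first exit or key probe in corridor $j$. This record determines whether $C_j\cup F\cup F'$ occurs. In type II, it has the same law under $P_0$ and $P_j$. In type I, the costs at answered probes of corridor $j$ differ by $(1-\gamma)g\le\eta\ell/H$. By (C.1) and (C.4), the divergence is then at most
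$$6\cdot10^{-4}\ell^3/H^2\le0.005 .$$
In either type, Pinsker's inequality gives
$$P_j(C_j)\le P_0(C_j\cup F\cup F')+0.1\le0.4 .$$

### C.4. Completion of the Proof

With $P_j$-probability at least $1/2$, the experiment is not aborted and at least $R/2$ passes are in ordinary corridors. By (C.2), the loss averaged over the hidden words is at least
$$\frac14\cdot\frac12\cdot\frac R2\cdot\frac{\eta\ell}{4}\ge\frac{\eta H}{1024}=2\delta .$$
This is a contradiction, so (C.3) fails. Since $t_0\le H$, it follows that $N=\Omega(m\ell H^3/\delta^2)$.

Type I gives the first term of (d). If $\ell^*\ge2H^{2/3}$, type II has $\ell\ge\ell^*/2$ and gives the second term, because $k=O(\ln(mH/\delta))$. Otherwise the second term is at most a constant times the first.

For the third term, use a single corridor and no tree, with $g=0$ and $\ell=\lfloor H/8\rfloor$. This problem has three cells and $\|e\|_\infty=0$. If $n_0\le10^{-4}\ell H/\eta^2$, the proof of (C.5) applies. With probability at least $0.8$, the first pass is then completed with more than $\ell/4$ wrong actions. By (C.2) the loss is at least $\eta\ell/20>\delta$. Hence $N=\Omega(H^4/\delta^2)$.

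When $3\le m<65$, the third term dominates the others up to a constant, since $H\epsilon\le\delta$. In all cases, taking the largest of the three bounds proves (d). □

## Appendix D. Proof of Theorem 2

**(a)** A path of level $r$ consists of one action followed by a chain with levels $0,1,\dots,r-1$. This follows by induction, since a path of level $r+1$ is two paths of level $r$. Deleting the first action of a nonempty chain therefore leaves a chain from the next state.

If a nonempty chain attains $J_i$, it follows that $T_i(J)\le J_i$. If the empty chain attains it, then $T_i(J)\le1+\beta H=H=J_i$, because $J\le H$ everywhere. Thus $T(J)\le J$. Iterating the one-step operator of $\pi_J$ from $J$ gives $V^{\pi_J}\le J$.

**(b)** For a path $p$ from $i$ to $i'$, let $\Gamma(p)=c(p)+\beta^{|p|}V_{i'}^*-V_i^*$. Then $\Gamma(pp')=\Gamma(p)+\beta^{|p|}\Gamma(p')$. Pruning replaces a path by one of the same length that ends in the same cell and costs no more. This raises $\Gamma$ by at most $\beta^{|p|}\|e\|_\infty$.

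Let $\Gamma_r=\max_i\min_{p\in\mathcal P_r(i)}\Gamma(p)$. An optimal action has $\Gamma=0$, so
$$\Gamma_0\le\beta\|e\|_\infty,\qquad\Gamma_{r+1}\le(1+\beta^{2^r})\Gamma_r+\beta^{2^{r+1}}\|e\|_\infty .$$
Divide the recursion by $1-\beta^{2^{r+1}}$ and use $\beta^h/(1-\beta^h)\le\beta H/h$. This gives
$$\frac{\Gamma_D}{1-\beta^{2^D}}\le\|e\|_\infty\sum_{r=0}^D\frac{\beta^{2^r}}{1-\beta^{2^r}}\le2\beta H\|e\|_\infty .$$
Every path of level $D$ is a chain, and $V^*\ge0$. Hence $J\le V^*+\Gamma_D+\beta^{2^D}H$, and the last term is at most $\delta$.

**(c)** By induction, computing $\mathcal P_r(i)$ takes at most $A(m+1)^r$ calls. At most $(m+1)^r$ chains from $i$ use only levels below $r$, and $\mathcal P_r$ is needed only at their endpoints. Computing $J_i$ therefore takes at most
$$\sum_{r=0}^DA(m+1)^{2r}\le2A(m+1)^{2D}$$
calls. A greedy decision needs at most $A$ calls and $A$ values of $J$. □
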